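\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\cN}{\mathcal N}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Id}{\mathbb I}
\newcommand{\CQ}{C_{\mathrm Q}}
\newcommand{\CEG}{C_{\mathrm{EG}}}
\newcommand{\QSF}{\mathsf Q_{\text{S-F}}}
\newcommand{\QPDF}{\mathsf Q_{\text{PD-F}}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Swap-Forward Coding Over Quantum Relay Channels: An Achievable Quantum Rate and Exact Capacities for Classes of Degradable Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A relay can help to carry quantum information that it is unable to decode. We study this effect on a finite-dimensional three-terminal channel, without free classical communication or entanglement. Ilin and Pereg proposed a partial decode-forward formula as a lower bound on the entanglement-generation capacity. We show that their formula can lie arbitrarily far above or below the capacity. We replace it by a single-letter lower bound on the quantum capacity of every relay channel, which combines decoding, coherent forwarding, and measurement at the relay. The relay swaps entanglement between consecutive blocks, with measurement outcomes that are fixed in advance and never transmitted. Entangled sender--relay inputs are allowed if the entanglement is regenerated in every block and a first supply can be produced. The last condition cannot be omitted. We prove a matching converse for degradable relay channels that have orthogonal links or are covariant in the relay input, provided that at an optimal input the relay receives no more entropy than it transmits. The bound is also tight for every degradable relay channel with sufficiently large side links. In one example the capacity is exactly $0.8$, although every link has zero quantum capacity and the earlier formula vanishes.
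\end{abstract}

\section{Introduction}

Long-distance quantum communication depends on intermediate stations. These are often analyzed as nodes joined by independent links, with unlimited two-way classical communication \cite{Pir}. The quantum relay channel $\cN_{AD\to BE}$ makes neither assumption. Alice transmits $A$, the relay transmits $D$ and receives $E$, and Bob receives $B$. Everything that Bob learns from the relay, including the outcome of an entanglement swap, must pass through $\cN$.

The classical model is due to van der Meulen \cite{vdM}. Cover and El Gamal \cite{CEG} introduced decode-forward, compress-forward, and their combination. Relaying without decoding was developed further in \cite{ADT,LKEC}. Classical messages over quantum relay channels were treated by Savov, Wilde, and Vu \cite{SWV} and by Pereg \cite{Per}.

For quantum messages, Pereg, Deppe, and Boche \cite{PDB} studied a relay with a noiseless qubit link to Bob. Ilin and Pereg \cite{IP25} considered the general channel, and stated a partial decode-forward bound as their main theorem. They later found the capacity of a dephasing channel whose relay sees the classical error pattern and has a classical link to Bob \cite{IP26}, leaving relays with quantum observations as a direction for future work. When a helper can announce measurement outcomes for free, the min-cut rates of Smolin, Verstraete, and Winter \cite{SVW} and of Dutil and Hayden \cite{DH} are achievable.

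Our main result, Theorem~\ref{thm:main}, is an achievable rate for the general unassisted channel. A simple case of it reads
\begin{equation}\label{eq:intro}
\CQ(\cN)\ge\min\bigl\{I(A_2\rangle BD_0E),\; I(A_2D_0E\rangle B)-[H(E)-H(D)]_+\bigr\}
\end{equation}
for every product of pure inputs $\psi_{A_2A}\otimes\zeta_{D_0D}$. The full theorem also lets the relay decode, measure, and maintain entanglement with Alice. Entangled inputs require that Alice and the relay can generate entanglement from scratch at some positive rate.

The main theorem of \cite{IP25} does not hold as stated (Proposition~\ref{prop:old}), so no valid bound can dominate its formula on all channels. Theorem~\ref{thm:main} contains a valid form of partial decode-forward. Under the start-up condition just mentioned, it strictly exceeds the expression of \cite{IP25} at every input state that regenerates more sender--relay entanglement than it consumes. It also yields the decode-forward rate of \cite{PDB} and the quantum rate of \cite{IP26}.

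We then prove converses for degradable relay channels, in which Bob can simulate the environment. They determine the capacity for orthogonal or covariant channels under an entropy condition at the relay (Theorem~\ref{thm:cap}), and for all degradable channels with large enough side links (Theorem~\ref{thm:links}).

The proof builds on state merging \cite{HOW} and on random measurements by a helper \cite{SVW,DH}. As in \cite{ADT}, we unfold the network in time and compare cuts by submodularity. To remove the announcements, we use a quantum form of the random-binning argument of Yassaee, Aref, and Gohari \cite{YAG}. The converse adapts the method of Devetak and Shor \cite{DS} to an adaptive relay.

Sections~\ref{sec:pre} and~\ref{sec:code} give the definitions. Section~\ref{sec:main} states the results, Section~\ref{sec:int} interprets them, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:sum} concludes. The tools and the proofs are in the appendices.

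\section{Preliminaries and Notation}\label{sec:pre}

All systems are finite-dimensional, $|A|$ is the dimension of $A$, and a system of dimension one is called trivial. Logarithms are binary, $h$ is the binary entropy, $[x]_+=\max\{x,0\}$, and $\Phi$ is a maximally entangled state. The coherent information is $I(A\rangle B)=-H(A|B)$. For a point-to-point channel $\mathcal M_{A\to B}$, we write $I_c(\mathcal M)$ for the maximum of $I(R\rangle B)$ over inputs $\rho_{RA}$. By convexity, a pure input attains it.

We use strong subadditivity and weak monotonicity, $H(A|B)+H(A|C)\ge0$ \cite{Wil}. We also use
\begin{equation}\label{eq:genie}
0\le I(A\rangle BC)-I(A\rangle B)=I(A;C|B)\le
\begin{cases}2\log|C| &\text{always},\\ H(C|B)&\text{if $C$ is classical.}\end{cases}
\end{equation}
If $\frac12\|\rho-\rho'\|_1\le\varepsilon$, then by \cite{Win},
\begin{equation}\label{eq:afw}
|I(A\rangle B)_\rho-I(A\rangle B)_{\rho'}|\le2\varepsilon\log|A|+2 .
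\end{equation}

A relay channel is a memoryless quantum channel $\cN_{AD\to BE}$. Fix an isometric extension $V:AD\to BEJ$, where $J$ is the environment. We may write $E=E_{\rm q}E_{\rm c}$, where $E_{\rm c}$ is a flag that is classical for every input. The flag can always be taken to be trivial.

We call $\cN$ \emph{degradable} if there is a channel $\mathcal D_{B\to J}$ with
\begin{equation}\label{eq:deg}
(\mathcal D\otimes\mathrm{id}_E)(\cN(\rho))=\Tr_B(V\rho V^\dagger)\qquad\text{for all }\rho_{AD}.
\end{equation}
Thus Bob can reproduce the environment together with its correlation with the relay. An example is any isometry $AD\to\hat BE$ followed by a degradable point-to-point channel $\hat B\to B$.

We call $\cN$ \emph{covariant in $D$} if applying any generalized Pauli operator to $D$ before the channel is equivalent to applying some product unitary $u_B\otimes v_E$ after it. Covariance in $A$ is defined in the same way.

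\section{Coding Scheme}\label{sec:code}

We follow the model of \cite{IP25}. The systems of the $t$-th channel use are $A[t]$, $D[t]$, and so on. A \emph{relay strategy} $\Gamma$ of length $n$ is a sequence of $n$ channels. The $t$-th one maps $E[t-1]$ and a finite memory to $D[t]$ and a new memory. The initial memory and $E[0]$ are trivial. Discarding the relay's final systems gives a point-to-point channel $\cN^\Gamma_{A^n\to B^n}$.

A code consists of an encoder $M\to A^n$, a relay strategy, and a decoder $B^n\to\hat M$. Its rate is $\frac1n\log|M|$, and its error on a pure state $\Psi_{RM}$ is $\frac12\|\Psi_{RM}-\rho_{R\hat M}\|_1$. The quantum capacity $\CQ(\cN)$ is the supremum of the rates at which the worst-case error can tend to zero. The entanglement-generation capacity $\CEG(\cN)$ requires this only for $\Psi=\Phi$.

In \cite{IP25} the relay's memory has the size of its past outputs. This makes no difference when $|E|\ge2$, because our codes repeat one fixed strategy, and a constant number of idle uses provides the space. A constant relay output is regarded as a qubit in a fixed state.

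We call $\cN$ \emph{primable} if Alice and the relay, starting with no shared resources, can generate EPR pairs with each other at some positive rate and with vanishing error. It suffices that $I(A_1\rangle E)>0$ for some input $\psi_{A_1A}\otimes\zeta_D$.

\section{Main Results}\label{sec:main}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}. The other statements of this section are proved in Appendix~\ref{app:rest}.

\subsection{The Two Capacities and the Earlier Formula}

\begin{proposition}\label{prop:multi}
For every relay channel, $\CQ(\cN)=\CEG(\cN)=\sup_{n,\Gamma}\frac1nI_c(\cN^\Gamma)$.
\end{proposition}

Theorem 3 of \cite{IP25} asserts that $\CEG(\cN)\ge\QPDF(\cN)$, where
\begin{equation}\label{eq:old}
\QPDF(\cN)=\max_\sigma\min\bigl\{I(A_1A_2\rangle B),\;I(A_1\rangle E)+I(A_2\rangle BA_1)\bigr\}.
\end{equation}
The maximum is over pure inputs $\sigma_{A_1A_2AD}$ for which $I(A_1\rangle B)$, $I(A_1\rangle E)$, and $I(A_2\rangle BA_1)$ are nonnegative.

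\begin{proposition}\label{prop:old}
For every relay channel, $\QPDF(\cN)=I_c(\Tr_E\circ\cN)$. Each of $\QPDF$ and $\CEG$ can be arbitrarily large while the other is zero.
\end{proposition}

In effect, \eqref{eq:old} gives Alice control of the relay's input and discards the relay's output.

\subsection{Swap-Forward Bound}

A \emph{configuration} consists of the following objects, with arbitrary finite auxiliary systems and alphabets:
\begin{itemize}
\item a pure state $\psi_{A_1A_2AP}$;
\item a distribution $p_X$ and isometries $U_x:P\to D_0DK$;
\item operators $W_{y|x}:A_1EK\to GF$ with $\sum_yW_{y|x}^\dagger W_{y|x}=\Id$ for each $x$.
\end{itemize}
The relay obtains $P$ from Alice and keeps $K$ during the transmission. Afterwards it forwards $G$ and $Y$, and does not forward $F$. Put
\[
\ket{\sigma^x}=U_x\ket\psi,\qquad\ket{\tau^x}=V\ket{\sigma^x},\qquad\ket{\omega^{xy}}=W_{y|x}\ket{\tau^x}.
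\]
Let $\sigma=\sum_xp_X(x)\ket x\bra x_X\otimes\sigma^x$, define $\tau$ likewise, and let $\omega=\sum_{x,y}p_X(x)\ket{xy}\bra{xy}_{XY}\otimes\omega^{xy}$.

The configuration is \emph{admissible} if $A_1$ and $P$ are both trivial. It is also admissible if
\begin{equation}\label{eq:adm}
H(P)_\psi<I(A_1\rangle EKX)_\tau
\end{equation}
and, in addition, $P$ is trivial or $\cN$ is primable. Define
\begin{align*}
I_1&=I(A_2\rangle BD_0GXY)_\omega, & \Delta_{\rm q}&=\bigl[H(G|FXY)_\omega-I(D_0\rangle DKX)_\sigma\bigr]_+,\\
I_2&=I(A_2D_0G\rangle BXY)_\omega, & \Delta_{\rm c}&=\bigl[I(Y;A_2D_0J|BX)_\omega-I(X;B)_\omega\bigr]_+,
\end{align*}
and
\begin{equation}\label{eq:SF}
\QSF(\cN)=\sup\bigl(\min\{I_1,\;I_2-\Delta_{\rm q}\}-\Delta_{\rm c}\bigr),
\end{equation}
where the supremum is over admissible configurations. The subscript stands for swap-forward.

\begin{theorem}\label{thm:main}
Every relay channel satisfies $\CQ(\cN)\ge\QSF(\cN)$.
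\end{theorem}

\begin{corollary}\label{cor}
The following bounds hold for pure inputs. The entropy $H(D)$ refers to the input, and all other quantities refer to the output.
\begin{enumerate}
\item[(a)] If $\cN$ is primable and $\sigma_{A_1A_2AD}$ satisfies $H(D)<I(A_1\rangle E)$, then
\[
\QSF(\cN)\ge I(A_2\rangle B)\ge I(A_1A_2\rangle B)+I(A_1\rangle E).
\]
\item[(b)] If $\psi_{A_1A_2A}\otimes\zeta_{D_0D}$ satisfies $I(A_1\rangle E)>0$, then
\[
\QSF(\cN)\ge\min\{I(D_0A_2\rangle B),\;I(A_1\rangle E)+I(A_2\rangle BD_0)\}.
\]
\item[(c)] For every $\psi_{A_2A}\otimes\zeta_{D_0D}$,
\[
\QSF(\cN)\ge\min\bigl\{I(A_2\rangle BD_0E),\;I(A_2D_0E\rangle B)-[H(E_{\rm q}|E_{\rm c})-H(D)]_+\bigr\}.
\]
\end{enumerate}
\end{corollary}

\begin{remark}
The rate in (a) exceeds the objective of \eqref{eq:old} at the same state by at least $I(A_1\rangle E)$. Part (b) is a valid partial decode-forward bound. It has the shape of \eqref{eq:old}, but the two hops have separate references, $A_1$ and $D_0$. With a noiseless qubit link to Bob, it gives the decode-forward rate of \cite{PDB}. With a noiseless classical link of at least $H(E)$ bits, part (c) gives the min-cut rate of \cite{DH}.
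\end{remark}

\begin{remark}
In \cite{IP26}, a qubit is phase-flipped with probability $q$. The relay sees the error and has a classical link of capacity $R_0$. Let $\psi=\Phi_{A_2A}$, let $Y$ be the error, and let $X$ be an optimal input to the link. Then $I_1=I_2=1$, $\Delta_{\rm q}=0$, and $\Delta_{\rm c}\le[h(q)-R_0]_+$. This gives the rate $\min\{1,1-h(q)+R_0\}$, which is the capacity found there.
\end{remark}

\subsection{Capacity of Degradable Relay Channels}

\begin{theorem}\label{thm:cap}
Assume one of the following.
\begin{enumerate}
\item[(i)] $\cN=\mathcal M_{A\to B'E}\otimes\mathcal L_{D\to B''}$, both factors are degradable in the sense of \eqref{eq:deg}, and $\zeta_{D_0D}$ is a pure input attaining $I_c(\mathcal L)$.
\item[(ii)] $\cN$ is degradable and covariant in $D$, and $\zeta=\Phi_{D_0D}$.
\end{enumerate}
Then, with the maximum over pure $\psi_{A_2A}$ and the input $\psi\otimes\zeta$,
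\begin{equation}\label{eq:cap}
\CQ(\cN)\le\max_\psi\min\{I(A_2\rangle BD_0E),\;I(A_2D_0E\rangle B)\}.
\end{equation}
If some maximizer satisfies
\begin{equation}\label{eq:load}
H(E_{\rm q}|E_{\rm c})\le H(D)_\zeta,
\end{equation}
then equality holds in \eqref{eq:cap}, and $\CQ(\cN)=\QSF(\cN)$. If $\cN$ is covariant in $A$, then $\psi=\Phi$ is a maximizer.
\end{theorem}

\begin{remark}
Case (ii) permits interference at Bob and self-interference at the relay. In this case \eqref{eq:load} is automatic when $|E_{\rm q}|\le|D|$. For example, it gives the capacity of every Clifford circuit with $|E|\le|D|$ after which Bob's qubits are erased independently with probability at most $1/2$.
\end{remark}

The next result needs neither orthogonality nor covariance. For an input $\rho_{AD}$, let $\phi(\rho)=H(B)-H(J)$, evaluated on $V\rho V^\dagger$.

\begin{theorem}\label{thm:links}
If $\cN$ is degradable, then $\CQ(\cN)\le\max_{\rho_{AD}}\phi(\rho)$. Let $\cN^+$ consist of such an $\cN$ in parallel with a noiseless quantum link of dimension $2|D||E|$ from Alice to the relay, and a noiseless classical link with $|E|^2$ letters from the relay to Bob. Then
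\[
\CQ(\cN^+)=\QSF(\cN^+)=\max_{\rho_{AD}}\phi(\rho).
\]
\end{theorem}

\section{Interpretation}\label{sec:int}

\paragraph{The two cuts} The relay jointly measures the system $G$ left from one block and the reference $D_0$ of its next transmission. This is an entanglement swap. The terms $I_1$ and $I_2$ place the measured systems on Bob's side and on Alice's side, respectively.

\paragraph{The two penalties} At the time of the swap, the relay has not yet transmitted $D$. If $H(G|FXY)<I(D_0\rangle DKX)$, the outcome is almost independent of everything outside the relay. The relay can then produce, by a local operation, the state that belongs to an outcome agreed in advance. The penalty $\Delta_{\rm q}$ is paid when this inequality fails. Similarly, $\Delta_{\rm c}$ compares the cost of describing $Y$ to Bob with the classical rate $I(X;B)$. That cost has the form of the measurement-compression rate of \cite{WHBH}.

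\paragraph{Cooperation} Alice teleports $P$ to the relay, which costs $H(P)$ EPR pairs per channel use. She then merges $A_1$ to the relay, which yields $I(A_1\rangle EKX)$ pairs. Condition \eqref{eq:adm} says that each block pays for the next. Primability pays for the first.

\section{Examples}\label{sec:ex}

In the first two examples, $\cN=\mathcal M_{A\to B'E}\otimes\mathcal L_{D\to B''}$, where $\mathcal L$ erases a register of $m$ qubits with probability $\beta\le1/2$. This link is degradable, and $\Phi$ attains $I_c(\mathcal L)=m(1-2\beta)$ \cite{BDS,DS}. Alice's signal reaches Bob, reaches the relay, or is lost with probabilities $b$, $e$, and $l$, where $b+e+l=1$, $b>0$, and $b\ge l$.

\subsection{A Photon Divided Three Ways}

A qubit is carried by one photon that passes through beam splitters. With $\emptyset$ denoting the vacuum, $\mathcal M$ has the isometric extension
\[
\ket\xi\mapsto\sqrt b\,\ket{\xi,\emptyset,\emptyset}+\sqrt e\,\ket{\emptyset,\xi,\emptyset}+\sqrt l\,\ket{\emptyset,\emptyset,\xi}
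\]
into $B'EJ'$. Bob can split off a fraction $l/b$ of his output. The resulting global state is symmetric between that fraction and $J'$, so \eqref{eq:deg} holds. The channel is covariant in $A$, and at $\psi=\Phi$,
\[
H(B')=b+h(b),\qquad H(J')=l+h(l),\qquad H(B'E)=H(A_2J')=1-l+h(l).
\]
Since $H(E)\le\log3$, Theorem~\ref{thm:cap} gives, for $m\ge2$,
\begin{equation}
\CQ(\cN)=\min\{1-2l,\;b-l+h(b)-h(l)+m(1-2\beta)\}.
\end{equation}

Take $b=e=0.45$, $l=0.1$, $m=2$, and $\beta=1/2$. The second term is about $0.874$, so $\CQ=0.8$. Each of the three links is an erasure channel with erasure probability at least $1/2$, and therefore has zero quantum capacity. Moreover, $\Tr_E\circ\cN$ is antidegradable, so $\QPDF$ vanishes for all tensor powers of $\cN$.

\subsection{A Switched Erasure Channel}\label{sec:switch}

Let $A$ consist of $k$ qubits. With probability $e$, a switch sends $A$ to the relay. Otherwise $A$ goes to Bob through an erasure channel with survival probability $b/(b+l)$. The switch position $E_{\rm c}$ is shown to both the relay and Bob. This channel is degradable and covariant in $A$. For $b\ge1/2$, we claim that
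\begin{equation}\label{eq:switch}
\CQ(\cN)=\min\{k(1-2l),\;k(b-l)+m(1-2\beta),\;k(2b-1)+2m(1-\beta)\}.
\end{equation}

With maximally entangled inputs, the two terms of \eqref{eq:cap} are the first two terms of \eqref{eq:switch}. Also $H(E_{\rm q}|E_{\rm c})-H(D)=ke-m$, which is the second term of \eqref{eq:switch} minus the third. Hence Corollary~\ref{cor}(c) achieves \eqref{eq:switch}, and Theorem~\ref{thm:cap} gives the first two upper bounds.

For the third, every strategy satisfies
\[
I(R\rangle B'^nB''^n)=I(R\rangle B'^n)+I(R;B''^n|B'^n)\le nk(2b-1)+2nm(1-\beta).
\]
Here the channel $A\to B'$ is equivalent to an erasure channel with survival probability $b$, which bounds the first summand. For the second, condition on the erasure pattern of $\mathcal L^{\otimes n}$, which is independent of $RB'^n$, and apply \eqref{eq:genie}. Proposition~\ref{prop:multi} completes the proof of \eqref{eq:switch}.

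The penalty $\Delta_{\rm q}$ is therefore exact here, even when \eqref{eq:load} fails. For $b=e=\beta=1/2$ and $k=2m$, the capacity is $m$ while $\QPDF=0$. For $\beta=0$, each relay qubit can add two qubits of capacity. So the direct-link capacity plus the link rate is not an upper bound (compare \cite[Th.~5]{PDB}).

\subsection{A Channel That Cannot Be Primed}\label{sec:lock}

Let $A=A'A''A'''$, with $1$, $4$, and $k$ qubits respectively, and let $D$ be a qubit. The channel measures $\{\frac23\Phi_{A'D},\,\Id-\frac23\Phi_{A'D}\}$. On the first outcome it delivers $A''$ to the relay and $A'''$ to Bob. On the second, both receive an erasure symbol.

Choose $\psi=\Phi_{A'P}\otimes\Phi_{A_1A''}\otimes\Phi_{A_2A'''}$, $D=P$, and $F=A_1E$. Then $H(P)=1<4/3=I(A_1\rangle E)$, so \eqref{eq:adm} holds, and the objective of \eqref{eq:SF} is $k/3$.

Nevertheless, $\CQ(\cN)=0$. We use an extendibility argument in the spirit of \cite{BDS,KDWW}. Introduce a second relay, with input $\tilde D$, and a second receiver, with output $\tilde B$. Since $\|\Phi_{A'D}+\Phi_{A'\tilde D}\|_\infty=3/2$, the operators $\frac23\Phi_{A'D}$ and $\frac23\Phi_{A'\tilde D}$ can be completed to a three-outcome measurement. Depending on the outcome, deliver $A''A'''$ to the first pair, the second pair, or neither, and erase the other outputs.

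Tracing out the outputs of one pair gives $\cN$ for the other pair, with the unused relay input discarded. Let both relays run $\Gamma$. Tracing out either pair, from the last use backwards, leaves $\cN^\Gamma$ for the other. Thus $H(R|B^n)=H(R|\tilde B^n)$, and weak monotonicity gives $I(R\rangle B^n)\le0$.

It follows that primability cannot be dropped from the definition of admissibility. It also follows that adding any Alice-to-relay link of positive quantum capacity, however small, raises the capacity from $0$ to at least $k/3$.

\section{Summary and Discussion}\label{sec:sum}

Swap-forward coding gives a lower bound on the unassisted quantum capacity of every relay channel. It accounts for the entanglement that cooperation consumes, and it uses relay observations that cannot be decoded. The bound is the capacity under the hypotheses for equality in Theorems~\ref{thm:cap} and~\ref{thm:links}.

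We do not claim tightness in general, and we have no bound on the auxiliary dimensions in \eqref{eq:SF}. A formula for all degradable relay channels would also determine the quantum capacity of every point-to-point channel, as one sees by taking $D$ and $J$ trivial. More accessible problems are to characterize the primable channels and to treat bosonic channels under an energy constraint.

\appendices

\section{Analytic Tools}

\subsection{Known Results}

All limits below are for $n\to\infty$.

\emph{Channel coding} \cite{Dev,Wil}. Every rate below $I_c(\mathcal M)$ is achievable over a memoryless channel $\mathcal M$, with vanishing worst-case error.

\emph{Compression and teleportation} \cite{Wil}. If $\lambda>H(P)_\psi$, the part $P^n$ of a pure state $\psi^{\otimes n}$ can be transferred with vanishing error, using $\lfloor n\lambda\rfloor$ EPR pairs and forward classical communication.

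\emph{State merging} \cite{HOW}. Let $0<\lambda<I(A_1\rangle C)_\tau$. Local operations and classical communication from the holder of $A_1^n$ to the holder of $C^n$ can transfer $A_1^n$ and produce $\lfloor n\lambda\rfloor$ independent EPR pairs. The error vanishes on a purification of $\tau_{A_1C}^{\otimes n}$, and hence uniformly on all its extensions.

\emph{Hashing} \cite{Ren,RR,TCR}. Let $\Xi$ be classical in $\rho_{\Xi O}$, and let $f$ be a uniformly random function of $\Xi^n$ with $nR+O(1)$ output bits. If $R<H(\Xi|O)$, then $(f,f(\Xi^n))$ is asymptotically uniform and independent of $O^n$, in trace norm. If $R>H(\Xi|O)$, then $\Xi^n$ can be recovered from $f$, $f(\Xi^n)$, and $O^n$ with vanishing error probability.

\subsection{Fixing an Outcome in Advance}

\begin{lemma}\label{lem:fix}
Let $\{\mathcal I_z\}$ be an instrument from $L$ to $L'$, let $\varphi_{LO}$ be pure, and let $q$ be a distribution. Put $\eta=\sum_z\|\Tr_{L'}\mathcal I_z(\varphi)-q(z)\varphi_O\|_1$. There are channels $\Lambda_z:L\to L'$ such that every extension $\rho_{LO'}$ of $\varphi_L$ satisfies
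\[
\sum_z\|\mathcal I_z(\rho)-q(z)\Lambda_z(\rho)\|_1\le\eta+2\sqrt{2\eta}.
\]
\end{lemma}

\begin{proof}
Write $\mathcal I_z(\varphi)=p(z)\varphi^z$ with $\varphi^z$ normalized, and let $\varepsilon_z=\|\varphi^z_O-\varphi_O\|_1$. Taking traces gives $\|p-q\|_1\le\eta$, and hence $\sum_zq(z)\varepsilon_z\le2\eta$. Apply Uhlmann's theorem to $\varphi$ and a purification of $\varphi^z$. It gives a channel $\Lambda_z$ with $\|\Lambda_z(\varphi)-\varphi^z\|_1\le2\sqrt{\varepsilon_z}$. The triangle inequality and concavity of the square root prove the claim for $\rho=\varphi$. Every other extension is obtained from $\varphi$ by a channel on $O$.
\end{proof}

\subsection{The Phase Measurement}

For $g\in\{1,i,-1,-i\}^{|S|}$, let $\ket g=\sum_ag_a\ket a$. Write $\Ex$ for the uniform average over $g$. Since $\Ex\ket g\bra g=\Id$, the operators $4^{-|S|}\ket g\bra g$ form a rank-one measurement on $S$, which we call the \emph{phase measurement}.

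The next lemma is a version of the random-measurement results of \cite{SVW,HOW}. We prove it because both parts are needed for the same measurement. The expansion over subsets is the device of Colomer and Winter \cite{CW} and of Cheng, Gao, and Berta \cite{CGB}.

\begin{lemma}\label{lem:phase}
(a) If $H(S|O)_\rho>0$, the phase measurement on $S^n$ satisfies $\Ex\|\bra g\rho_{SO}^{\otimes n}\ket g-\rho_O^{\otimes n}\|_1\to0$.

(b) Measure each of $S_1^n,\dots,S_k^n$ in $\rho_{OS_1\cdots S_k}^{\otimes n}$ by its phase measurement, and let $\mathbf g$ be the list of outcomes. Then
\[
H(O^n|\mathbf g)\ge n\min_{\Omega\subseteq\{1,\dots,k\}}H(OS_\Omega)_\rho-o(n).
\]
\end{lemma}

\begin{proof}
For a Hermitian operator $M$ on the measured system and any other system, put
\[
\mathcal R_g(M)=\bra gM\ket g-\sum_a\bra aM\ket a=\sum_{a\ne b}\bar g_ag_b\bra aM\ket b.
\]
The random variables $\bar g_ag_b$, for $a\ne b$, are orthonormal. This gives the first of the bounds
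\begin{equation}\label{eq:contract}
\Ex\|\mathcal R_g(M)\|_2^2\le\|M\|_2^2,\qquad\Ex\|\mathcal R_g(M)\|_1\le2\|M\|_1.
\end{equation}
The second follows by splitting $M$ into its positive and negative parts.

(a) Let $\Pi_O$ and $\Pi_{SO}$ be $\delta$-typical projectors, with $0<2\delta<H(S|O)$. Set $\rho'=\Pi_O\Pi_{SO}\rho^{\otimes n}\Pi_{SO}\Pi_O$. Then $\|\rho'-\rho^{\otimes n}\|_1\to0$ and $\|\rho'\|_2^2\le2^{-n(H(SO)-\delta)}$. The operator $\mathcal R_g(\rho')$ has rank at most $2^{n(H(O)+\delta)}$. By \eqref{eq:contract} and the Cauchy--Schwarz inequality,
\[
\Ex\|\mathcal R_g(\rho^{\otimes n})\|_1\le2^{-n(H(S|O)-2\delta)/2}+o(1).
\]

(b) Let $\mu$ be the minimum in the statement. We may assume $\mu>0$ and take $0<2\delta<\mu$. Expanding each measurement as a partial trace plus $\mathcal R_{g_j}$ gives
\[
\theta_{\mathbf g}:=\bra{\mathbf g}\rho^{\otimes n}\ket{\mathbf g}=\sum_\Omega\Bigl(\bigotimes_{j\in\Omega}\mathcal R_{g_j}\Bigr)\bigl(\rho_{OS_\Omega}^{\otimes n}\bigr).
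\]
In each term, split $\rho_{OS_\Omega}^{\otimes n}$ into its own $\delta$-typical and atypical parts. Repeated use of \eqref{eq:contract} yields $\theta_{\mathbf g}=\theta'_{\mathbf g}+\theta''_{\mathbf g}$ with
\[
\Ex\|\theta'_{\mathbf g}\|_2\le2^k\,2^{-n(\mu-\delta)/2},\qquad\Ex\|\theta''_{\mathbf g}\|_1=o(1).
\]
Let $t_{\mathbf g}=\Tr\theta_{\mathbf g}$. Let $\Pi_{\mathbf g}$ project onto the eigenvalues of $\theta_{\mathbf g}$ that exceed $t_{\mathbf g}2^{-n(\mu-2\delta)}$. Its rank is at most $2^{n(\mu-2\delta)}$, so $\Ex\Tr(\Pi_{\mathbf g}\theta_{\mathbf g})\le2^k2^{-n\delta/2}+o(1)$. The outcome distribution has density $t_{\mathbf g}$ with respect to the uniform one. Therefore
\[
H(O^n|\mathbf g)=\Ex\bigl[t_{\mathbf g}H(\theta_{\mathbf g}/t_{\mathbf g})\bigr]\ge n(\mu-2\delta)\,\Ex\Tr\bigl[(\Id-\Pi_{\mathbf g})\theta_{\mathbf g}\bigr]=n(\mu-2\delta)(1-o(1)).
\]
Since $\delta$ is arbitrary, the claim follows.
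\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first analyze an ideal protocol in which the relay makes free announcements. We then simulate it without announcements and apply Proposition~\ref{prop:multi}.

\subsection{Parameters}

Fix an admissible configuration and $\delta>0$. Enlarge $G$ and $F$ by the two halves of an independent pure state with entanglement entropy $\Delta_{\rm q}+\delta$. This lowers both $H(G|FXY)$ and $I_2$ by $\Delta_{\rm q}+\delta$. It does not affect $I_1$, $\Delta_{\rm c}$, or admissibility. It therefore suffices to assume
\begin{equation}\label{eq:strict}
H(G|FXY)_\omega<I(D_0\rangle DKX)_\sigma
\end{equation}
and to prove $\CQ(\cN)\ge\min\{I_1,I_2\}-\Delta_{\rm c}-2\delta$. We may assume that this number is positive.

Put
\[
R_1=[H(X)+H(Y|A_2D_0BJX)_\omega-\delta]_+,\qquad R_2=\Delta_{\rm c}+2\delta.
\]
By the definition of $\Delta_{\rm c}$,
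\begin{equation}\label{eq:SW}
R_1+R_2>H(Y|BX)_\omega+H(X|B)_\omega.
\end{equation}
If \eqref{eq:adm} holds, choose $\lambda$ strictly between its two sides. We use $T$ blocks of length $n$, and label the systems of block $j$ by $(j)$. The number $T$ is fixed while $n\to\infty$.

\subsection{The Ideal Protocol}

If $P$ is nontrivial, Alice and the relay start with $\lfloor n\lambda\rfloor$ EPR pairs. For $j=1,\dots,T$, the following steps take place.
\begin{enumerate}
\item Any EPR pairs are discarded. The state $\psi^{\otimes n}$ is created, with $P^n(j)$ at the relay and the rest at Alice.
\item The relay draws $X^n(j)$ i.i.d.\ from $p_X$. If $j\ge2$, it also applies the instrument $\{W_{y|x}\}$ to each copy in block $j-1$, and forms $\Xi_j=(Y^n(j-1),X^n(j))$. It then draws a uniformly random function $f_j$ with $\lfloor nR_1\rfloor$ output bits, and announces $(f_j,f_j(\Xi_j))$.
\item The relay applies the isometries $U_x$ to $P^n(j)$, controlled by $X^n(j)$.
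\item If $j\ge2$, the relay performs the phase measurement on $G^n(j-1)D_0^n(j)$ and announces the outcome $g_j$.
\item The systems $A^n(j)D^n(j)$ are sent through $n$ channel uses.
\item If $A_1$ is nontrivial, $A_1^n(j)$ is moved to the relay, and $\lfloor n\lambda\rfloor$ new EPR pairs are created.
\end{enumerate}
Finally, the relay applies the instrument to block $T$. Let $\mathbf A$ collect all the $A_2$ systems, $\mathbf B$ all of Bob's outputs, and $\mathbf Z$ all the announcements.

No step depends on an earlier announcement, and the systems measured in Step 4 are not used again. The hashes and the phase measurements can thus be postponed. The final state is the result of applying them to $\omega^{\otimes nT}$.

\subsection{Coherent Information of the Ideal Protocol}

Give Bob the boundary systems $X^n(1)D_0^n(1)Y^n(T)G^n(T)$. By \eqref{eq:genie}, this raises $I(\mathbf A\rangle\mathbf B\mathbf Z)$ by at most $cn$, where $c$ does not depend on $T$.

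Next give him $\Xi_2,\dots,\Xi_T$, in this order. Before receiving $\Xi_j$, he holds $X^n(j-1)$, $B^n(j-1)$, $B^n(j)$, and the hash of $\Xi_j$. By \eqref{eq:SW}, a further independent hash of $\lceil nR_2\rceil$ bits would let him recover $\Xi_j$. By Fano's inequality, the conditional entropy of $\Xi_j$ given his systems is therefore at most $nR_2+o(n)$. By \eqref{eq:genie}, this also bounds the increase in coherent information.

Write $\bar B=BXY$. Let $O^n$ consist of $\bar B^n(1),\dots,\bar B^n(T)$, $D_0^n(1)$, and $G^n(T)$, and let $\mathbf g=(g_2,\dots,g_T)$. Discarding the hashes, we obtain
\begin{equation}\label{eq:B1}
I(\mathbf A\rangle\mathbf B\mathbf Z)\ge I(\mathbf A\rangle O^n\mathbf g)-cn-nTR_2-o(n).
\end{equation}

Let $\bar J$ purify $\omega_{A_2D_0G\bar B}$. The phase measurements have rank one, so the state of $\mathbf AO^n\bar J^{nT}$ is pure given $\mathbf g$. Hence
\begin{equation}\label{eq:B2}
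I(\mathbf A\rangle O^n\mathbf g)=H(O^n|\mathbf g)-H(\bar J^{nT}|\mathbf g)\ge H(O^n|\mathbf g)-nTH(\bar J).
\end{equation}

Apply Lemma~\ref{lem:phase}(b) to $\omega^{\otimes T}$, with $S_j=G(j-1)D_0(j)$ for $2\le j\le T$. Given $\Omega$, let $u_j\in\{0,1\}$ indicate whether $j\in\Omega$, and set $u_1=u_{T+1}=1$. Then $H(OS_\Omega)=\sum_{j=1}^TH_{u_ju_{j+1}}$, where
\[
H_{00}=H(\bar B),\quad H_{10}=H(\bar BD_0),\quad H_{01}=H(\bar BG),\quad H_{11}=H(\bar BD_0G).
\]
The patterns $10$ and $01$ occur equally often, because $u_1=u_{T+1}$. Strong subadditivity gives $H_{10}+H_{01}\ge H_{00}+H_{11}$. Thus $H(OS_\Omega)\ge T\min\{H_{00},H_{11}\}$ for every $\Omega$. Since $H_{11}-H(\bar J)=I_1$ and $H_{00}-H(\bar J)=I_2$, \eqref{eq:B1} and \eqref{eq:B2} yield
\begin{equation}\label{eq:ideal}
I(\mathbf A\rangle\mathbf B\mathbf Z)\ge nT\bigl(\min\{I_1,I_2\}-R_2\bigr)-cn-o(n).
\end{equation}

\subsection{Simulation Without Announcements}

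For the moment, allow classical messages from Alice to the relay, and randomness shared by the relay and Bob. We replace each ideal step by an operation that has vanishing error \emph{on the ideal state preceding that step}. Steps 3 and 5 need no change, and neither does Step 2 for $j=1$.

\emph{Initial pairs.} If $P$ is nontrivial, then $\cN$ is primable. The pairs can be generated in at most $c_0n$ channel uses, with $c_0$ independent of $T$. Bob ignores these outputs.

\emph{Step 1.} Alice prepares $\psi^{\otimes n}$. If $P$ is nontrivial, she compresses and teleports $P^n(j)$, which is possible because $\lambda>H(P)$.

\emph{Step 2, $j\ge2$.} This step is an instrument on the relay's systems $L=(XA_1EK)^n(j-1)$, whose outcome is the announcement. With earlier announcements traced out, $L$ is in the state $\tau_{XA_1EK}^{\otimes n}$. One copy is purified by $X'A_2D_0BJ$, where $X'$ is a copy of $X$. The conditional entropy of $\Xi_j$ given the purifier is $H(X)+H(Y|A_2D_0BJX)_\omega$ per copy. Either this exceeds $R_1$, or $R_1=0$ and the hash is empty. In both cases Lemma~\ref{lem:fix} applies with uniform $q$ and $\eta\to0$. So the relay can read the announcement $z$ from the shared randomness and apply $\Lambda_z$. The earlier announcements and all other systems are part of the extension $O'$ in that lemma.

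\emph{Step 4.} View this step as an instrument on
\[
L=(XYGF)^n(j-1)\,(XD_0DK)^n(j).
\]
The relay holds all of $L$, since $D^n(j)$ has not yet been sent. The marginal of $L$ is $(\omega_{XYGF}\otimes\sigma_{XD_0DK})^{\otimes n}$. If $\tilde O$ purifies one copy, then duality of conditional entropy and \eqref{eq:strict} give
\[
H(GD_0|\tilde O)=-H(G|FXY)_\omega+I(D_0\rangle DKX)_\sigma>0.
\]
By Lemma~\ref{lem:phase}(a), Lemma~\ref{lem:fix} again applies with uniform $q$ and $\eta\to0$. So $g_j$ can also be read from the shared randomness.

\emph{Step 6.} The systems $(A_1EKX)^n(j)$ have the marginal $\tau^{\otimes n}_{A_1EKX}$, and $\lambda<I(A_1\rangle EKX)_\tau$. State merging implements the step.

All replacements are quantum channels, and their number does not depend on $n$. By the triangle inequality and contractivity of the trace norm, the simulated state of $\mathbf A\mathbf B\mathbf Z$ is within $o(1)$ of the ideal state. Since $\log|\mathbf A|=O(n)$, \eqref{eq:afw} shows that \eqref{eq:ideal} also holds for the simulation. The relay is strictly causal, because $D^n(j)$ is prepared before any output of block $j$ arrives.

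\subsection{Removing the Classical Resources}

As in the point-to-point case \cite{BKN}, Alice's messages can be eliminated. She never receives anything, so she can perform all her operations before the first channel use. They produce the list $\mathbf m$ of her messages and a state $\rho^{\mathbf m}_{\mathbf AA^N}$, where $N\le n(T+c_0)$ is the total number of uses. The variable $\mathbf Z$ is now shared randomness, independent of $\mathbf m$.

For each value $(\mathbf m,\mathbf z)$, the relay follows an ordinary strategy $\Gamma(\mathbf m,\mathbf z)$. Consequently,
\[
I(\mathbf A\rangle\mathbf B\mathbf Z)\le I(\mathbf A\rangle\mathbf B\mathbf Z\mathbf m)\le\max_{\mathbf m,\mathbf z}I_c\bigl(\cN^{\Gamma(\mathbf m,\mathbf z)}\bigr)\le n(T+c_0)\,\CQ(\cN),
\]
where the last step is Proposition~\ref{prop:multi}. Combine this with \eqref{eq:ideal}. Letting $n\to\infty$ and then $T\to\infty$ gives $\CQ(\cN)\ge\min\{I_1,I_2\}-R_2$, as required. \qed

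\section{Proof of the Remaining Capacity Bounds}\label{app:rest}

\subsection{Proof of Proposition~\ref{prop:multi}}

Repeating $\Gamma$, with the memory reset each time, gives independent uses of $\cN^\Gamma$. The channel coding theorem then gives $\CQ\ge I_c(\cN^\Gamma)/n$. Clearly $\CQ\le\CEG$. Finally, by \eqref{eq:afw} and data processing, a code with error $\varepsilon$ on $\Phi_{RM}$ satisfies
\[
(1-2\varepsilon)\log|M|-2\le I(R\rangle B^n)\le I_c(\cN^\Gamma).
\]
Dividing by $n$ and taking limits bounds $\CEG$ by the supremum. \qed

\subsection{Proof of Proposition~\ref{prop:old}}

The first term of \eqref{eq:old} is at most $I_c(\Tr_E\circ\cN)$. Taking $A_1$ trivial and $\sigma_{A_2AD}$ optimal attains this value and meets all three constraints.

Let $\cN$ discard $A$, send $D$ noiselessly to Bob, and give the relay a fixed state. Then $\QPDF=\log|D|$, but Bob's output is independent of Alice, so $\CEG=0$. Section~\ref{sec:switch} gives the opposite separation. \qed

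\begin{remark}
The proof in \cite[App.~C]{IP25} drops a constraint $Q<H(A_1A_2|D)$ by data processing from $A$ to $B$. This step fails because $B$ also depends on $D$. Restoring the constraint does not repair the bound. In Section~\ref{sec:lock}, take $A_1$ trivial and the input $\Phi_{A'D}\otimes\ket0\bra0_{A''}\otimes\Phi_{A_2A'''}$. Then $H(A_2|D)=k$ and $I(A_2\rangle B)=k/3$, while the capacity is zero.
\end{remark}

\subsection{Proof of Corollary~\ref{cor}}

Auxiliary systems that are not mentioned are trivial. In particular, $\Delta_{\rm c}=0$.

(a) Take $\psi=\sigma$ with $P=D$, and $F=A_1E$. This configuration is admissible and has the value $I(A_2\rangle B)$. By weak monotonicity,
\[
I(A_1A_2\rangle B)=I(A_2\rangle B)+I(A_1\rangle BA_2)\le I(A_2\rangle B)-I(A_1\rangle E).
\]

(b) Let the relay prepare $\zeta$, with $P$ trivial. Choose $0\le s<I(A_1\rangle E)$ with $s\le H(D_0)$. Append to $A_1$ and $A_2$ the halves $A_1'$ and $A_2'$ of a pure state with entanglement entropy $s$. Set $G=A_1'$ and $F=A_1E$. Then \eqref{eq:adm} reads $0<I(A_1\rangle E)-s$, and
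\[
\Delta_{\rm q}=0,\qquad I_1=s+I(A_2\rangle BD_0),\qquad I_2=I(D_0A_2\rangle B).
\]
Let $s$ approach $\min\{I(A_1\rangle E),H(D_0)\}$. The limit $H(D_0)$ is not restrictive, since $H(D_0)+I(A_2\rangle BD_0)\ge I(D_0A_2\rangle B)$.

(c) Let the relay prepare $\zeta$, set $G=E$, and copy $E_{\rm c}$ into $F$. Copying a classical flag leaves the state of $A_2D_0BE$ unchanged. Moreover, $H(G|F)=H(E_{\rm q}|E_{\rm c})$ and $I(D_0\rangle D)=H(D)$. \qed

\subsection{A Converse for Adaptive Relays}

Let $\cN$ be degradable, and let $B\to\tilde JC$ be an isometric extension of $\mathcal D$. Then $\phi(\rho)=H(C|\tilde J)$. It follows that $\phi$ is concave, and that it is subadditive over parallel degradable channels.

Take a strategy $\Gamma$ and a pure input on $RA^n$. Dilate the relay's operations, and let $L$ be everything the relay holds at the end. The state of $RB^nJ^nL$ is pure. The systems $B[t]$ and $J[t]$ are not acted on after time $t$, so \eqref{eq:deg} can be applied at each use in turn. This gives
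\[
\mathcal D^{\otimes n}(\rho_{B^nL})=\rho_{J^nL}.
\]
Hence $H(L|J^n)\ge H(L|B^n)$. Weak monotonicity gives $H(L|J^n)+H(L|B^n)\ge0$, and therefore $H(L|J^n)\ge0$. Let $\bar\rho_{AD}$ be the time average of the states of $A[t]D[t]$. Then
\begin{align}
I(R\rangle B^n)&=H(B^n)-H(J^nL)\le H(B^n)-H(J^n)\nonumber\\
&=H(C^n|\tilde J^n)\le\sum_{t=1}^nH(C[t]\,|\,\tilde J[t])\le n\phi(\bar\rho_{AD}).\label{eq:conv}
\end{align}

\subsection{Proof of Theorem~\ref{thm:cap}}

We first show that $\phi(\bar\rho_{AD})\le\phi(\bar\rho_A\otimes\zeta_D)$. In case (i), this follows from subadditivity and the choice of $\zeta$. In case (ii), a Pauli operator on $D$ changes neither $H(B)$ nor $H(J)$, the latter being the joint entropy of $BE$ and a purifier of the input. Averaging over the Pauli operators and using concavity proves the claim. If $\psi$ purifies $\bar\rho_A$, then \eqref{eq:conv} gives
\[
I(R\rangle B^n)\le n\phi(\bar\rho_A\otimes\zeta_D)=nI(A_2D_0E\rangle B).
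\]

For the other term, let $\cN^\zeta_{A\to BD_0E}(\rho)=\cN(\rho\otimes\zeta)$. A party holding the output of $\cN^\zeta$ can simulate $\cN$ with any relay input $\hat D$. In case (i), it discards $B''D_0$ and applies $\mathcal L$ to $\hat D$. In case (ii), it performs a Bell measurement on $\hat DD_0$ and undoes the resulting unitary on $BE$. Doing this sequentially shows that $\cN^\Gamma$ is a post-processing of $(\cN^\zeta)^{\otimes n}$.

The channel $\cN^\zeta$ has environment $J$ and is degradable. Apply \eqref{eq:conv} to it, with no relay. Together with data processing, this gives $I(R\rangle B^n)\le nI(A_2\rangle BD_0E)$ for the same $\psi$. Proposition~\ref{prop:multi} now yields \eqref{eq:cap}.

Under \eqref{eq:load}, Corollary~\ref{cor}(c) and Theorem~\ref{thm:main} attain the bound. Both terms of \eqref{eq:cap} are concave in $\psi_A$. If $\cN$ is covariant in $A$, they are also invariant under Pauli operators on $A$, so the maximally mixed $\psi_A$ is optimal. \qed

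\subsection{Proof of Theorem~\ref{thm:links}}

The bound on $\CQ(\cN)$ follows from \eqref{eq:conv} and Proposition~\ref{prop:multi}. Each added link is degradable and has $\phi\equiv0$. By subadditivity, the same bound holds for $\cN^+$.

For achievability, note that $\cN^+$ is primable. Let $A_2'$ purify an optimal $\rho_{AD}$, with the $D$ part supplied as $P$. Split the quantum link into factors of dimensions $2|D|$ and $|E|$, with outputs $E'$ and $E''$. Alice entangles their inputs maximally with $A_1$ and $A_2''$, respectively, and sets $A_2=A_2'A_2''$. The relay entangles $D_0$ maximally with the input of the classical link. Take $G=EE''$ and $F=A_1E'$.

Condition \eqref{eq:adm} holds because $H(P)<\log(2|D|)$. Both penalties vanish, since $X$ and $Y$ are trivial and $H(G|F)\le2\log|E|=\log|D_0|$. Finally,
\[
I_2=I(A_2'E\rangle B)=\phi(\rho),\qquad I_1=I(A_2'\rangle BE)+\log|E|\ge I_2.
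\]
Theorem~\ref{thm:main} completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{Pir} S. Pirandola, ``End-to-end capacities of a quantum communication network,'' \emph{Commun. Phys.}, vol. 2, 51, 2019.
\bibitem{vdM} E. C. van der Meulen, ``Three-terminal communication channels,'' \emph{Adv. Appl. Probab.}, vol. 3, 1971.
\bibitem{CEG} T. M. Cover and A. El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
\bibitem{ADT} A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{LKEC} S. H. Lim, Y.-H. Kim, A. El Gamal, and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{SWV} I. Savov, M. M. Wilde, and M. Vu, ``Partial decode-forward for quantum relay channels,'' in \emph{Proc. IEEE ISIT}, 2012.
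\bibitem{Per} U. Pereg, ``Quantum relay channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 71, 2025.
\bibitem{PDB} U. Pereg, C. Deppe, and H. Boche, ``Quantum broadcast channels with cooperating decoders: An information-theoretic perspective on quantum repeaters,'' \emph{J. Math. Phys.}, vol. 62, 2021, arXiv:2011.09233.
\bibitem{IP25} Y. Ilin and U. Pereg, ``Quantum information transmission over quantum relay channels,'' arXiv:2507.06770, 2025.
\bibitem{IP26} Y. Ilin and U. Pereg, ``Quantum teleportation over a noisy relay channel,'' arXiv:2609.23459, 2026.
\bibitem{SVW} J. A. Smolin, F. Verstraete, and A. Winter, ``Entanglement of assistance and multipartite state distillation,'' \emph{Phys. Rev. A}, vol. 72, 052317, 2005.
\bibitem{DH} N. Dutil and P. Hayden, ``Assisted entanglement distillation,'' \emph{Quantum Inf. Comput.}, vol. 11, 2011, arXiv:1011.1972.
\bibitem{HOW} M. Horodecki, J. Oppenheim, and A. Winter, ``Quantum state merging and negative information,'' \emph{Commun. Math. Phys.}, vol. 269, 2007.
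\bibitem{YAG} M. H. Yassaee, M. R. Aref, and A. Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{DS} I. Devetak and P. W. Shor, ``The capacity of a quantum channel for simultaneous transmission of classical and quantum information,'' \emph{Commun. Math. Phys.}, vol. 256, 2005.
\bibitem{Wil} M. M. Wilde, \emph{Quantum Information Theory}, 2nd ed. Cambridge University Press, 2017.
\bibitem{Win} A. Winter, ``Tight uniform continuity bounds for quantum entropies: Conditional entropy, relative entropy distance and energy constraints,'' \emph{Commun. Math. Phys.}, vol. 347, 2016.
\bibitem{WHBH} M. M. Wilde, P. Hayden, F. Buscemi, and M.-H. Hsieh, ``The information-theoretic costs of simulating quantum measurements,'' \emph{J. Phys. A}, vol. 45, 453001, 2012.
\bibitem{BDS} C. H. Bennett, D. P. DiVincenzo, and J. A. Smolin, ``Capacities of quantum erasure channels,'' \emph{Phys. Rev. Lett.}, vol. 78, 1997.
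\bibitem{KDWW} E. Kaur, S. Das, M. M. Wilde, and A. Winter, ``Extendibility limits the performance of quantum processors,'' \emph{Phys. Rev. Lett.}, vol. 123, 070502, 2019.
\bibitem{Dev} I. Devetak, ``The private classical capacity and quantum capacity of a quantum channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{Ren} R. Renner, ``Security of quantum key distribution,'' Ph.D. dissertation, ETH Zurich, 2005.
\bibitem{RR} J. M. Renes and R. Renner, ``One-shot classical data compression with quantum side information and the distillation of common randomness or secret keys,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{TCR} M. Tomamichel, R. Colbeck, and R. Renner, ``A fully quantum asymptotic equipartition property,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{CW} P. Colomer and A. Winter, ``Decoupling by local random unitaries without simultaneous smoothing, and applications to multi-user quantum information tasks,'' arXiv:2304.12114, 2023.
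\bibitem{CGB} H.-C. Cheng, L. Gao, and M. Berta, ``Quantum broadcast channel simulation via multipartite convex splitting,'' arXiv:2304.12056, 2023.
\bibitem{BKN} H. Barnum, E. Knill, and M. A. Nielsen, ``On quantum fidelities and channel capacities,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, 2000.
\end{thebibliography}

\end{document}
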